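\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath, amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf
A One-Coordinate Proof of Quasi-Optimality for Soft Bellman Residual
Minimization with Weighted $L_p$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a Bellman residual is useful only if the minimizer is nearly as
accurate as the function class allows. Yang, Lim and Lee proved such a
guarantee for the soft Bellman residual in a weighted $L_p$-norm, by taking
$p$ so large that the soft Bellman operator contracts in that norm. We give a
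shorter, self-contained proof that does not need contraction in that norm. It
consists of one inequality, obtained from the coordinate at which the error is
largest, and applied twice. The proof works for every $p\ge 1$, and its
constant is at most the original one wherever the original theorem applies.
\end{abstract}

\section{INTRODUCTION}

When the Q-function of a Markov decision process (MDP) is restricted to a
linear class $Q_\theta=\Phi\theta$, the Bellman equation usually has no
solution. Bellman residual minimization (BRM) selects the parameter that
violates the equation least~\cite{baird}. Yang, Lim and Lee~\cite{yll} study
BRM for the soft Bellman operator $F_\lambda$ in a weighted $L_p$-norm, a
method they call PSBRM. Their main result~\cite[Theorem~10]{yll} compares a
minimizer $\theta_p^*$ with the fixed point $Q_\lambda^*$ of $F_\lambda$. For
$n$ state-action pairs, discount factor $\gamma$ and weights $w$, it states
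that
\begin{equation}\label{eq:yll}
\|Q_{\theta_p^*}-Q_\lambda^*\|_{p,w}
\le C(p)\min_{\theta}\|Q_\theta-Q_\lambda^*\|_{p,w},
\qquad
C(p):=\frac{1+\gamma_{p,w}}{1-\gamma_{p,w}},
\end{equation}
provided that $\gamma_{p,w}:=\gamma\,(n\,w_{\max}/w_{\min})^{1/p}<1$.

Their proof starts from the $L_\infty$ contraction property and a norm
equivalence lemma, both cited. It derives a Lipschitz bound in the weighted
norm, finds the exponents for which that bound gives a contraction, and uses
the contraction to estimate the objective from both sides
\cite[Lemma~1, Proposition~3, Corollary~4, Lemma~9]{yll}. We replace this
sequence by one inequality. The one step that needs a rate below one can be
carried out on a single coordinate, where the rate is still $\gamma$.

\subsection{Related Works}

Comparing the residual of a minimizer with that of a competitor is a standard
route to quasi-optimality, in the tradition of C\'ea's lemma;
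see~\cite{muga} for residual minimization in Banach spaces. Our other tools
are also classical. Lemma~\ref{lem:shift} is Blackwell's
monotonicity-and-shift argument~\cite{blackwell}, and its conclusion is known
for regularized Bellman operators~\cite{geist}. The estimate at the largest
coordinate is a form of the $L_\infty$ residual bounds of
MacQueen~\cite{macqueen} and of Williams and Baird~\cite{williams}. The idea
of estimating entrywise before taking an $L_p$-norm is central to the work of
Munos~\cite{munos}.

Bounds that need no contraction in the norm being minimized have appeared
before. Scherrer~\cite{scherrer} gives such bounds for policy evaluation in
weighted $L_2$-norms. The closest work apart from~\cite{yll} is that of Lee
and Yang~\cite{leeyang}, whose quadratic bounds on the control residual give
the factor $n(1+\gamma)/(1-\gamma)$ in the Euclidean norm. The analogous
factor in our setting, obtained by converting every norm to $L_\infty$, is
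$w_{\min}^{-2/p}(1+\gamma)/(1-\gamma)$. It does not imply~\eqref{eq:yll}: for
$n>1$ it stays away from $1$ as $\gamma\to0$, whereas $C(p)\to1$.

\subsection{Contributions}

First, we prove~\eqref{eq:yll} at full strength from the definition of
$F_\lambda$. The whole argument is Lemma~\ref{lem:shift},
Proposition~\ref{prop:main} and Theorem~\ref{thm:main}. It quotes only the
triangle inequality and, to define $Q_\lambda^*$, Banach's fixed-point
theorem. Second, the same argument removes the restriction on $p$ and lowers
the constant. Finally, an example shows that the new constant cannot be
uniformly improved by more than a factor of two.

The original proof is already elementary, so the saving in length is modest.
Both proofs use the $L_\infty$ estimate, elementary bounds on the norm, and
the minimality of $\theta_p^*$. The ingredient we remove is contractivity in
the weighted norm.

\section{PRELIMINARIES}

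\subsection{Notation}

Absolute values and inequalities of vectors are entrywise, and $\mathbf 1$ is
the all-ones vector. The feature matrix $\Phi\in\mathbb R^{n\times d}$ has
full column rank, and $Q_\theta:=\Phi\theta$ for $\theta\in\mathbb R^d$.

\subsection{Markov decision process}

The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$,
transition probabilities $P(s'|s,a)$, expected rewards $R(s,a)$, and discount
factor $\gamma\in[0,1)$. Functions on $\mathcal S\times\mathcal A$ are
identified with vectors in $\mathbb R^n$, where $n=|\mathcal S||\mathcal A|$.
No ergodicity assumption is needed.

\subsection{Definitions and lemmas}

For a temperature $\lambda>0$, the soft Bellman operator is
\[
(F_\lambda Q)(s,a):=R(s,a)+\gamma\sum_{s'\in\mathcal S}P(s'|s,a)\,
\lambda\ln\sum_{u\in\mathcal A}e^{Q(s',u)/\lambda}.
\]
Fix $p\in[1,\infty)$ and positive weights $w_1,\dots,w_n$ with sum $1$,
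smallest value $w_{\min}$ and largest value $w_{\max}$. The $L_{p,w}$-norm is
$\|x\|_{p,w}:=(\sum_i w_i|x_i|^p)^{1/p}$. The sum is at least its $j$-th term
and, being an average, at most $\max_i|x_i|^p$. Hence
\begin{equation}\label{eq:average}
w_{\min}^{1/p}\,|x_j|\le\|x\|_{p,w}\le\max_i|x_i|
\qquad\text{for every } j.
\end{equation}

\begin{lemma}\label{lem:shift}
If $|Q-Q'|\le t\mathbf 1$, then
$|F_\lambda Q-F_\lambda Q'|\le\gamma t\mathbf 1$.
\end{lemma}

\begin{proof}
For each $s'$ we have
$\sum_u e^{Q(s',u)/\lambda}\le e^{t/\lambda}\sum_u e^{Q'(s',u)/\lambda}$.
Applying $\gamma\lambda\ln(\cdot)$ and averaging over $s'$ gives
$F_\lambda Q\le F_\lambda Q'+\gamma t\mathbf 1$. Now exchange $Q$ and $Q'$.
\end{proof}

Thus $F_\lambda$ is a contraction of the complete space
$(\mathbb R^n,\|\cdot\|_\infty)$, and by Banach's theorem it has exactly one
fixed point $Q_\lambda^*$. This point does not depend on $p$ or $w$.

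\section{One-coordinate analysis for soft Bellman residual in $L_{p,w}$-norm}

This section bounds the gap between the norm of the residual and the norm of
the error in terms of either one. Throughout, we write
\[
\rho:=\gamma\,w_{\min}^{-1/p},
\]
and we allow $\rho\ge1$.

\begin{proposition}\label{prop:main}
For any $Q\in\mathbb R^n$, the error $x:=Q-Q_\lambda^*$ and the residual
$\delta:=F_\lambda Q-Q$ satisfy
\begin{equation}\label{eq:key}
\bigl|\,\|\delta\|_{p,w}-\|x\|_{p,w}\bigr|
\le
\rho\,\min\Bigl\{\|x\|_{p,w},\ \frac{\|\delta\|_{p,w}}{1-\gamma}\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
Choose $j$ with $|x_j|$ largest. Since
$x+\delta=F_\lambda Q-F_\lambda Q_\lambda^*$, Lemma~\ref{lem:shift} gives
$|x+\delta|\le\gamma|x_j|\mathbf 1$. The $j$-th entry of this inequality shows
that $(1-\gamma)|x_j|\le|\delta_j|$. By the triangle inequality and the upper
bound in~\eqref{eq:average},
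\[
\bigl|\,\|\delta\|_{p,w}-\|x\|_{p,w}\bigr|
\le\|x+\delta\|_{p,w}
\le\gamma|x_j|
\le\frac{\gamma|\delta_j|}{1-\gamma}.
\]
The lower bound in~\eqref{eq:average} gives $\gamma|x_j|\le\rho\|x\|_{p,w}$
and $\gamma|\delta_j|\le\rho\|\delta\|_{p,w}$, which proves~\eqref{eq:key}.
\end{proof}

\section{Quasi-optimality of soft Bellman residual minimization in $L_{p,w}$}

We now apply Proposition~\ref{prop:main} to the minimizer and to a competitor.

\subsection{Problem formulation}

\begin{definition}
For $\theta\in\mathbb R^d$, let
\[
J_p(\theta):=\|F_\lambda Q_\theta-Q_\theta\|_{p,w},
\qquad
E_p(\theta):=\|Q_\theta-Q_\lambda^*\|_{p,w}.
\]
A \emph{PSBRM solution} $\theta_p^*$ is any global minimizer of $J_p$, or
equivalently of the objective $f_p=J_p^p/p$ used in~\cite{yll}.
\end{definition}

Both functions attain their minima, since they are continuous and tend to
infinity with $\|\theta\|_2$. For $E_p$ this growth follows from the rank of
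$\Phi$, and for $J_p$ it then follows from~\eqref{eq:key}.

\subsection{Error analysis}

\begin{theorem}\label{thm:main}
For every $p\in[1,\infty)$, every PSBRM solution satisfies
\[
\|Q_{\theta_p^*}-Q_\lambda^*\|_{p,w}
\le D(p)\min_{\theta\in\mathbb R^d}\|Q_\theta-Q_\lambda^*\|_{p,w},
\qquad
D(p):=\Bigl(1+\frac{\rho}{1-\gamma}\Bigr)(1+\rho).
\]
If $\gamma_{p,w}<1$, then $D(p)\le C(p)$, and hence~\eqref{eq:yll} holds.
\end{theorem}

\begin{proof}
For any $\theta$, use~\eqref{eq:key} at $Q_{\theta_p^*}$, then minimality, and
then~\eqref{eq:key} at $Q_\theta$:
\[
E_p(\theta_p^*)
\le\Bigl(1+\frac{\rho}{1-\gamma}\Bigr)J_p(\theta_p^*)
\le\Bigl(1+\frac{\rho}{1-\gamma}\Bigr)J_p(\theta)
\le D(p)\,E_p(\theta).
\]
Since $w_{\min}\le1\le n\,w_{\max}$, we have $\gamma\le\rho\le\gamma_{p,w}$.
So if $\gamma_{p,w}<1$, then
\[
D(p)\le\Bigl(1+\frac{\gamma_{p,w}}{1-\gamma_{p,w}}\Bigr)(1+\gamma_{p,w})
=C(p).\qedhere
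\]
\end{proof}

This completes the proof of~\eqref{eq:yll}. The hypothesis $\gamma_{p,w}<1$
was used only to compare two constants.

The origin of that hypothesis is visible in~\eqref{eq:key}. Keeping only the
first term of the minimum gives
\[
(1-\rho)E_p(\theta_p^*)\le J_p(\theta_p^*)\le J_p(\theta)
\le(1+\rho)E_p(\theta).
\]
This also yields~\eqref{eq:yll}, and it is the comparison made in~\cite{yll},
with $\rho$ in place of $\gamma_{p,w}$. It subtracts after the factor
$w_{\min}^{-1/p}$ has entered, and so it needs $1-\rho>0$. Subtracting at the
coordinate $j$ needs only $1-\gamma>0$.

The companion bound~\cite[Theorem~11]{yll} extends in the same way.

\begin{corollary}
If $\bar\theta$ minimizes $E_p$, then
$\|Q_{\bar\theta}-Q_{\theta_p^*}\|_{p,w}\le(1+D(p))\,E_p(\bar\theta)$.
\end{corollary}

\begin{proof}
The left side is at most $E_p(\bar\theta)+E_p(\theta_p^*)$. Apply
Theorem~\ref{thm:main}.
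\end{proof}

\section{Limiting Analysis of the Coefficient}

This section describes the size of $D(p)$. It plays no part in the proof
above.

\subsection{Monotonicity in the exponent}

\begin{proposition}
If $\gamma>0$ and $n>1$, then $D(p)$ is strictly decreasing on $[1,\infty)$
and tends to $(1+\gamma)/(1-\gamma)$ as $p\to\infty$.
\end{proposition}

\begin{proof}
Here $w_{\min}<1$, so $\rho$ decreases strictly to $\gamma$. The coefficient
is a continuous, strictly increasing function of $\rho$, with value
$(1+\gamma)/(1-\gamma)$ at $\rho=\gamma$.
\end{proof}

This is the counterpart of~\cite[Theorem~12]{yll} on the whole range of $p$.
For illustration, take $n=12$ and $\gamma=0.95$, as in the experiments
of~\cite{yll}, with uniform weights. Then~\eqref{eq:yll} requires
$p>\ln12/\ln(1/0.95)\approx48.4$, which excludes three of the four exponents
tested there. The coefficients, rounded to one decimal, are as follows. Both
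concern global minimizers.
\[
\begin{array}{c|ccccc}
p & 2 & 8 & 32 & 80 & \to\infty\\ \hline
C(p) & \text{n/a} & \text{n/a} & \text{n/a} & 98.9 & 39.0\\
D(p) & 286.7 & 61.8 & 43.6 & 40.8 & 39.0
\end{array}
\]

\subsection{Asymptotic tightness for small weights}

For large $\rho$, the coefficient grows like $\rho^2/(1-\gamma)$. A standard
two-state chain (see~\cite[Example~1]{scherrer}), with suitable weights and
features, shows that this growth is unavoidable.

\begin{proposition}
Fix $\gamma\in(0,1)$, $p\in[1,\infty)$ and $c\in(0,1/2)$. There are an MDP,
weights, a feature matrix and a PSBRM solution for which
$E_p(\theta_p^*)>c\,D(p)\min_\theta E_p(\theta)$.
\end{proposition}

\begin{proof}
Take two states and one action, and let both states move to state $1$. Then
$F_\lambda Q=R+\gamma Q_1\mathbf 1$. Let $w=(\alpha^p,\beta^p)$ with
$0<\alpha\le\beta$ and $\alpha^p+\beta^p=1$, so that $\rho=\gamma/\alpha$. An
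error $x$ has residual $\delta=\gamma x_1\mathbf 1-x$, and therefore
\[
\|\delta\|_{p,w}^p=|u|^p+|v|^p,
\qquad
u:=\alpha(1-\gamma)x_1,\quad v:=\beta(\gamma x_1-x_2).
\]
Let $L$ be the line $\{x:u+v=2\}$, let $\Phi$ be a direction vector of $L$,
and pick $z\in L$. The reward $R=\gamma z_1\mathbf 1-z$ gives
$Q_\lambda^*=-z$, so the errors $Q_\theta-Q_\lambda^*$ range over $L$.

By convexity, the point with $u=v=1$ minimizes the residual on $L$. At this
point
\[
\|x\|_{p,w}\ge\beta x_2=\frac{\beta\rho}{1-\gamma}-1 .
\]
The point of $L$ with $x_2=0$ has norm
$2\alpha/(\alpha(1-\gamma)+\beta\gamma)\le2/(\beta\rho)$. Also
$\min_\theta E_p(\theta)>0$, because $0\notin L$. Hence
\[
\frac{E_p(\theta_p^*)}{\min_\theta E_p(\theta)}
\ge\frac{\beta\rho}{2}\Bigl(\frac{\beta\rho}{1-\gamma}-1\Bigr).
\]
As $\alpha\to0$ we have $\beta\to1$ and $\rho\to\infty$, so the right side
divided by $D(p)$ tends to $1/2$.
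\end{proof}

In this example, $Q-Q'=(1,0)^\top$ has norm $\alpha$, while
$F_\lambda Q-F_\lambda Q'=\gamma\mathbf 1$ has norm $\gamma$. For
$\alpha<\gamma$, the operator is therefore not a contraction in the
$L_{p,w}$-norm, yet Theorem~\ref{thm:main} still applies.

\begin{thebibliography}{10}

\bibitem{baird}
L.~Baird, ``Residual algorithms: Reinforcement learning with function
approximation,'' in \emph{Proc. ICML}, 1995, pp.~30--37.

\bibitem{yll}
H.~Yang, H.-D.~Lim, and D.~Lee, ``Contraction-aligned analysis of soft Bellman
residual minimization with weighted $L_p$-norm for Markov decision problem,''
arXiv:2604.06837, 2026.

\bibitem{muga}
I.~Muga and K.~G. van~der Zee, ``Discretization of linear problems in Banach
spaces: Residual minimization, nonlinear Petrov--Galerkin, and monotone mixed
methods,'' arXiv:1511.04400.

\bibitem{blackwell}
D.~Blackwell, ``Discounted dynamic programming,'' \emph{Ann. Math. Statist.},
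vol.~36, pp.~226--235, 1965.

\bibitem{geist}
M.~Geist, B.~Scherrer, and O.~Pietquin, ``A theory of regularized Markov
decision processes,'' in \emph{Proc. ICML}, 2019.

\bibitem{macqueen}
J.~MacQueen, ``A modified dynamic programming method for Markovian decision
problems,'' \emph{J. Math. Anal. Appl.}, vol.~14, pp.~38--43, 1966.

\bibitem{williams}
R.~J. Williams and L.~C. Baird, ``Tight performance bounds on greedy policies
based on imperfect value functions,'' Tech. Rep., Northeastern University,
1993.

\bibitem{munos}
R.~Munos, ``Performance bounds in $L_p$-norm for approximate value
iteration,'' \emph{SIAM J. Control Optim.}, vol.~46, pp.~541--561, 2007.

\bibitem{scherrer}
B.~Scherrer, ``Should one compute the temporal difference fix point or
minimize the Bellman residual? The unified oblique projection view,'' in
\emph{Proc. ICML}, 2010, arXiv:1011.4362.

\bibitem{leeyang}
D.~Lee and H.~Yang, ``Bellman residual minimization for control: Geometry,
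stationarity, and convergence,'' arXiv:2601.18840, 2026.

\end{thebibliography}

\end{document}
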